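\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\pos}[1]{[#1]_+}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tPhi}{\widetilde\Phi}
\newcommand{\hPhi}{\widehat\Phi}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\rd}{rd}

\title{Near-Linear Approximation Schemes for $\Gamma$-Robust Multiple-Choice Knapsack Problems,\\ Conditionally Optimal for Bounded Budgets and Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
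\maketitle

\begin{abstract}
A knapsack problem with budgeted uncertainty splits into one ordinary knapsack problem per uncertainty threshold.  Recent work bounds the linear relaxations of this family together, but approximating its integer problems one at a time still takes at least quadratic time.  We remove that enumeration.  Consider a robust multiple-choice knapsack with one uncertain constraint, integer data, nonnegative values, $K$ options, at most $m$ options per group, and budget $\Gamma$.  We give a deterministic algorithm that returns an exactly feasible $(1-\eps)$-approximation in time $\tO(K\eps^{-1}\min\{m(\Gamma+1),\eps^{-1}\})$, where the suppressed factors are polylogarithmic in $K$, $1/\eps$, and the largest coefficient.  For bounded budgets and menus this is $\tO(K/\eps)$.  Under the Strong Exponential Time Hypothesis, that bound admits no polynomial improvement, already for binary items and $\Gamma=1$.  The main tool compresses value--capacity curves while protecting their local Lagrangian maxima, so that compression errors do not accumulate along a dynamic program.  It approximates a singly constrained path problem on any acyclic network with $A$ arcs, integer data, and values of one sign in time $\tO(A/\eps)$.  For unbounded budgets or menus, a gap of at most $1/\eps$ between the upper and lower bounds remains.
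\end{abstract}

\noindent\textbf{Area of review:} Optimization.\\
\textbf{Subject classifications:} Programming, integer: robust knapsack; Dynamic programming: value-function approximation; Analysis of algorithms: approximation schemes and conditional lower bounds.

\section{Introduction}\label{sec:introduction}

Under cardinality-budget uncertainty, a robust binary problem is a finite union of nominal problems, one for each value of a scalar threshold \citep{BertsimasSim2003,BertsimasSim2004}.  Any nominal approximation scheme therefore yields a robust one.  The price is the number of thresholds, which can be as large as the input.  Filtering and bounding discard many thresholds \citep{LeeKwon2014,BusingGersingKoster2023}, but they do not guarantee that only a few survive.

\citet{Shao2026b} asks how much of this work can be shared in the robust multiple-choice knapsack problem (MCKP).  That paper evaluates one Lagrangian multiplier at all thresholds in near-linear time and uses the result to bound the family of linear relaxations.  Its integer audit also shows where the approach stops: once the fixed-threshold integer problems dominate the running time, faster relaxation bounds do not help.  This leaves the question of whether the \emph{integer} family can be handled simultaneously, and at what cost.

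We answer that question for approximation schemes.  Suppose the data are integers and the values are nonnegative.  With $K$ options, menus of size at most $m$, and budget $\Gamma$, we find a robust-feasible selection worth at least $1-\eps$ times the optimum in deterministic time
\begin{equation}\label{eq:headline}
\tO\!\left(\frac K\eps\,\min\left\{m(\Gamma+1),\frac1\eps\right\}\right).
\end{equation}
Here and below, $\tO$ suppresses factors polylogarithmic in the problem size, $1/\eps$, and the largest absolute coefficient.  Neither the capacity nor the budget is relaxed.

The main obstacle to a linear dependence on $1/\eps$ is accumulated rounding.  A dynamic program with $n$ stages usually rounds to accuracy $\eps/n$ at every stage, which makes its tables $n$ times longer than the final answer requires.  A Lagrangian bound passes through the stages without error, but it retains only the global maximum of the Lagrangian and hence only the linear relaxation.  We retain its \emph{local} maxima as well, ranked by the number of binary digits in the multiplier.  Each new feature of a compressed value--capacity curve can then be charged to an older feature of strictly better rank.  There are only logarithmically many ranks, however many stages the program has.

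The paper makes four contributions.  First, a cancellation of hinge terms shows that the lower envelope of \emph{any} set of integer selections has $O(K)$ breakpoints in the threshold.  This gives an $\tO(K/\eps^2)$ scheme that covers all thresholds, budgets, and capacities at once (Theorem~\ref{thm:all}).  Second, local Lagrangian envelopes give an $\tO(A/\eps)$ scheme, with exact feasibility, for a singly constrained path problem on an acyclic network with $A$ arcs and values of one sign (Theorem~\ref{thm:network}).  Third, the complete threshold family fits into one such network of size $\tO(m(\Gamma+1)K)$, which completes \eqref{eq:headline} (Theorem~\ref{thm:main}).  Fourth, the Strong Exponential Time Hypothesis (SETH) excludes time $O((K/\eps)^{1-\delta})$ for every $\delta>0$, even when $m=2$ and $\Gamma=1$ (Theorem~\ref{thm:lower}).

Under SETH, the complexity for bounded budgets and menus is thus $(K/\eps)^{1\pm o(1)}$.  The lower bound also separates robust from nominal knapsack.  The nominal problem admits time $\tO(K+\eps^{-2})$ \citep{Chen2024,Mao2024}, whereas protection against a single deviation rules out $\tO(K+\eps^{-c})$ for every constant $c$.

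\section{Robust MCKP and prior-art boundary}\label{sec:problem}

\subsection{The integer threshold family}

There are $n$ groups.  Group $i$ has a nonempty menu $J_i$, and we write $K:=\sum_i|J_i|$ and $m:=\max_i|J_i|$.  Option $(i,j)$ has value $v_{ij}\ge0$, weight $w_{ij}$ of either sign, and deviation $d_{ij}\ge0$.  A \emph{selection} $x$ contains exactly one option of every group, and $v(x)$ is its total value.  Given $\Gamma\in\{0,\ldots,n\}$ and a capacity $W$, the problem is
\begin{equation}\label{eq:robust}\tag{R-MCKP}
Z:=\max\Bigl\{v(x):\ \sum_{(i,j)\in x}w_{ij}
+\max_{x'\subseteq x,\ |x'|\le\Gamma}\sum_{(i,j)\in x'}d_{ij}\le W\Bigr\}.
\end{equation}
We call the left-hand side of the constraint the \emph{robust weight} of $x$.  The convention of \citet{Shao2026b} corresponds to $w_{ij}=-a_{ij}$ and $W=0$.  In the pricing application of \citet{Shao2026a}, the values are revenues and hence nonnegative.  Robust binary knapsack is the case in which each menu consists of an item and the option $(0,0,0)$.

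All coefficients, including $W$, are integers of absolute value at most $H\ge1$.  Without loss of generality, $1/\eps\ge2$ is an integer.  We count arithmetic operations, comparisons, and integer roundings.  Every number used has polylogarithmic bit length, so the $\tO$ bounds also hold for bit operations.

Let $\B$ consist of zero and all deviations, so $B:=|\B|\le K+1$, and put
\[
w(x,\theta):=\sum_{(i,j)\in x}\bigl(w_{ij}+\pos{d_{ij}-\theta}\bigr).
\]
By the threshold representation of \citet{BertsimasSim2003}, the robust weight of $x$ equals
\begin{equation}\label{eq:threshold}
\min_{\theta\in\B}\{\Gamma\theta+w(x,\theta)\}.
\end{equation}
Indeed, $d\le\theta+\pos{d-\theta}$ shows that every term is an upper bound.  Equality holds when $\theta$ is the $(\Gamma+1)$st largest selected deviation, or zero if $\Gamma=n$.  At that threshold, at most $\Gamma$ selected deviations exceed $\theta$.

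\subsection{Prior-art boundary}

Table~\ref{tab:prior} separates the present results from their ingredients.  The natural comparator runs a nominal scheme once per threshold.  For MCKP, the scheme of \citet{Lawler1979} gives $\tO(BKn/\eps)$ in this way.  For binary items, \citet{Chen2024} and \citet{Mao2024} give $\tO(n^2+n/\eps^2)$.  The reduction of \citet{Chen2026}, combined with the subquadratic $(\min,+)$-convolution of \citet{AlmanVW2026}, lowers the exponent of $1/\eps$ slightly below two for polynomially bounded data.  All these bounds are at least quadratic in the input size when the deviations are distinct.

The closest work to Theorem~\ref{thm:network} concerns restricted shortest paths.  On acyclic networks with $N$ nodes, the rounding approach of \citet{Hassin1992} leads to time $O(AN/\eps)$ \citep{Ergun2002}.  \citet{ABK2024} improve the dependence on the network size while allowing a small constraint violation, and \citet{Ashvinkumar2026} gives a deterministic near-linear-time approximation algorithm for general directed graphs.  Near-linear dependence on $A$ alone is therefore not claimed as new.  To our knowledge, its combination with near-linear dependence on $1/\eps$ and exact feasibility is new.

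Several other ideas are borrowed.  Trimming without accumulated error goes back to the Subset Sum scheme of \citet{Kellerer2003}, whose states are one-dimensional.  Approximating a convex function by tangents with bisected slopes is classical \citep{Rote1992}.  So is bounding the breakpoints of a parametric optimum through its integer slopes \citep{KarpOrlin1981}.

\begin{table}[t]
\centering
\caption{Earlier techniques and their role in this paper.}
\label{tab:prior}
\small
\renewcommand{\arraystretch}{1.18}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.26\textwidth}>{\raggedright\arraybackslash}p{0.30\textwidth}>{\raggedright\arraybackslash}p{0.34\textwidth}}
\toprule
Stream & Earlier result & Role here\\
\midrule
Group envelopes \citep{Shao2026b} & Evaluate one multiplier at all thresholds, giving LP bounds & Envelopes of integer selections replace envelopes of single groups\\\addlinespace[4pt]
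Rounded merge trees \citep{Chan2018,BFN2026} & Approximate one nominal knapsack or MCKP & Each table entry becomes a function of the threshold\\\addlinespace[4pt]
Robust dynamic programming \citep{Monaci2013} & Counts deviating items to solve binary instances in time $O(\Gamma nW)$ & The counter is extended to menus through a tree of threshold intervals\\\addlinespace[4pt]
Direct-OR hardness \citep{ABHS2022} & Lower bounds for batches of Subset Sum instances & One deviation suffices to select an instance from the batch\\
\bottomrule
\end{tabular}
\end{table}

The argument has three parts.  Section~\ref{sec:all} keeps the threshold as a continuous variable and rounds only along a shallow tree.  Section~\ref{sec:local} keeps the capacity as a continuous variable and controls errors along paths of any length.  Section~\ref{sec:optimal} applies the second method to the threshold family and proves the lower bound.

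\section{Simultaneous approximation over all thresholds}\label{sec:all}

\begin{lemma}[Hinge cancellation]\label{lem:hinge}
Let $X$ be any nonempty set of selections for a collection of groups with $K'$ options in total.  Then $f_X(\theta):=\min_{x\in X}w(x,\theta)$ is continuous and piecewise linear on $[0,\infty)$, with at most $2K'$ breakpoints.
\end{lemma}
\begin{proof}
Let $p(\theta)$ be the sum of $\pos{d_{ij}-\theta}$ over all $K'$ options.  The selected hinges cancel in
\[
w(x,\theta)-p(\theta)=\sum_{(i,j)\in x}w_{ij}-\sum_{(i,j)\notin x}\pos{d_{ij}-\theta}.
\]
This function is concave and has slopes in $\{0,\ldots,K'\}$.  The same holds for its minimum over $X$, so $f_X-p$ has at most $K'$ breakpoints.  Adding $p$ contributes at most $K'$ more.
\end{proof}

The lemma assumes nothing about $X$.  In particular, $X$ may be the set of selections that a rounding procedure places in one table entry, provided that the procedure ignores $\theta$.

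\begin{theorem}[All thresholds, budgets, and capacities]\label{thm:all}
For integer data and nonnegative values, $O(K\eps^{-2}\log^5(2KH))$ operations suffice to build a table with the following property.  For every $\Gamma\in\{0,\ldots,n\}$ and every $W$, a scan of $\tO(1/\eps)$ entries either shows that \eqref{eq:robust} is infeasible or returns a number $g$ with $(1-\eps)Z\le g\le Z$.  For a given pair $(\Gamma,W)$, a feasible selection of value at least $g$ can be recovered within the construction bound.
\end{theorem}
\begin{proof}
Place the groups at the leaves of a binary tree of height $h=\lceil\log_2n\rceil$.  For a nonnegative integer $y$, let $\lfloor y\rfloor_*$ retain its leading $1+\lceil\log_2((h+1)/\eps)\rceil$ binary digits and set the others to zero.  This loses at most a fraction $\eps/(h+1)$.  The set $\G$ of rounded integers in $[0,nH]$ has size $O(\eps^{-1}\log^2(2KH))$.

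For a selection $x$ on the groups below a tree node $u$, define its rounded value $\hat v_u(x)$ recursively.  At a leaf it is $\lfloor v(x)\rfloor_*$.  At an internal node it is the rounded sum of the two rounded values at the children.  At the root, $(1-\eps)v(x)\le\hat v(x)\le v(x)$.  For $g\in\G$, put
\[
f_{u,g}(\theta):=\min\{w(x,\theta):\hat v_u(x)=g\},
\]
omitting entries that contain no selection.  If $u$ has children $u'$ and $u''$, then
\begin{equation}\label{eq:merge}
f_{u,g}=\min_{g',g'':\ \lfloor g'+g''\rfloor_*=g}\{f_{u',g'}+f_{u'',g''}\}.
\end{equation}

Let $K_u$ be the number of options below $u$.  Every sum in \eqref{eq:merge}, and every partial minimum of these sums, has the form $f_X$.  By Lemma~\ref{lem:hinge}, each pair $(g',g'')$ can be processed in $O(K_u)$ operations by merging sorted breakpoint lists.  Node $u$ therefore costs $O(|\G|^2K_u)$.  The envelopes at leaf $i$ cost $O(|J_i|\log(2|J_i|))$ by pairwise merging, with the lemma applied to submenus.  Summing over the tree gives $O(|\G|^2K\log(2K))$.

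By \eqref{eq:threshold}, the number $\omega_g(\Gamma):=\min_{\theta\in\B}\{\Gamma\theta+f_{\mathrm{root},g}(\theta)\}$ is the least robust weight of a selection with rounded value $g$.  For fixed $g$, all $n+1$ of these numbers are obtained in $O(K)$ operations from the lower convex hull of the points $(\theta,f_{\mathrm{root},g}(\theta))$, $\theta\in\B$.  A query returns the largest $g$ with $\omega_g(\Gamma)\le W$, or reports that none exists.  The bounds on $\hat v$ give $(1-\eps)Z\le g\le Z$.  To recover a selection, fix a minimizing threshold and descend the tree, choosing at each node a pair that attains \eqref{eq:merge} at that threshold.
\end{proof}

The factor $\eps^{-2}$ comes from combining two tables.  Adding one group at a time avoids such combinations, but it requires a compression rule that can be applied arbitrarily often.

\section{Local Lagrangian envelopes}\label{sec:local}

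Consider an acyclic directed network with $A\ge1$ arcs, source $s$, and sink $t\ne s$.  Arc $e$ has weight $w_e$ and value $v_e$.  These numbers and the capacity $W$ are integers of absolute value at most $H$.  The weights are unrestricted in sign, while the values are either all nonnegative or all nonpositive.  The problem is
\begin{equation}\label{eq:path}
Z:=\max\{v(P):\ P\text{ is an $s$--$t$ path},\ w(P)\le W\}.
\end{equation}
The nonpositive case is the restricted shortest path problem.

One minimum-weight path computation tests feasibility, so assume that \eqref{eq:path} is feasible.  Delete the nodes that are unreachable from $s$.  By inserting arcs of weight and value zero, make every in-degree at most two.  Number the nodes $0=s,1,\ldots,N$ topologically, where $N=O(A)$.

We measure errors on a logarithmic scale.  For nonnegative values, put $y(P):=v(P)+1$, $Y:=(0,\infty)$, and $\psi(y):=\ln y$.  Otherwise put $y(P):=v(P)-1$, $Y:=(-\infty,0)$, and $\psi(y):=-\ln(-y)$.  In both cases $\psi$ is increasing on $Y$ and is $2$-Lipschitz where $|y|\ge1/2$.  Adding a number of the same sign moves a ratio toward one, so for $y,y'\in Y$ and $g\ge0$,
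\begin{equation}\label{eq:shift}
\psi(y)\le\psi(y')+g\quad\Longrightarrow\quad\psi(y+v_e)\le\psi(y'+v_e)+g.
\end{equation}

Set $V:=AH+1$, so that $|w(P)|\le V$ and $1\le|y(P)|\le V$ for every path.  Let $S$ be the least power of two with $S\ge8V$, and define
\begin{equation}\label{eq:parameters}
\xi:=\frac{\eps}{32N},\qquad
L:=\left\lceil\log_2\frac{8VS}{\xi}\right\rceil,\qquad
\sigma:=S2^{-L},\qquad
\gamma:=\frac{\eps}{8(2L+1)}.
\end{equation}
Then $L=O(\log(2AH/\eps))$ and $4V\sigma\le\xi/2$.

\subsection{Profiles and the certificate invariant}

The \emph{level} $\lev(\lambda)$ of a slope $\lambda\in[0,S]$ is the least $j\in\{0,\ldots,L-1\}$ such that $\lambda$ is an integer multiple of $S2^{-j}$.  If there is no such $j$, the level is $L$.  A \emph{multiplier} is a slope in $(0,S)$ of level less than $L$, that is, a multiple of $2\sigma$.  A \emph{grid slope} is a multiple of $\sigma$ in $[0,S]$.

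A \emph{profile} is a continuous piecewise linear function $\Phi:\R\to\R$ with finitely many pieces, all slopes in $[0,S]$, first slope $S$, and last slope $0$.  Pieces are maximal closed intervals on which $\Phi$ is affine.  The number $\Phi(c)$ will be an optimistic estimate of the best value attainable with capacity $c$.

A \emph{corner} is a breakpoint at which the slope decreases.  The first and last breakpoints of a profile are corners.  For a multiplier $\lambda$, a \emph{$\lambda$-peak} is a compact interval, possibly a single point, on which $\Phi(c)-\lambda c$ is constant, such that the slope of $\Phi$ exceeds $\lambda$ immediately to its left and is less than $\lambda$ immediately to its right.  Thus a peak is a local maximum of the Lagrangian, and its endpoints are corners.

\begin{lemma}[Contact]\label{lem:contact}
Let $\Psi\ge\Phi$ be profiles, and call $c$ a contact point if $\Psi(c)=\Phi(c)$.  A corner of $\Psi$ at a contact point is a corner of $\Phi$.  A $\lambda$-peak of $\Psi$ that contains a contact point contains a $\lambda$-peak of $\Phi$ consisting of contact points.
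\end{lemma}
\begin{proof}
At a contact point, the left slope of $\Phi$ is at least that of $\Psi$, and the right slope of $\Phi$ is at most that of $\Psi$.  This proves the first claim.

Let $\Psi(c)-\lambda c=M$ on the peak.  Then $\Phi(c)-\lambda c\le M$ on the peak, and the inequality is strict just outside it.  Consider the connected component of $\{c:\Phi(c)-\lambda c=M\}$ containing the given contact point.  It is a compact subinterval of the peak, and $\Phi(c)-\lambda c<M$ immediately to both sides of it.  It is therefore a $\lambda$-peak of $\Phi$, and $\Psi=\Phi$ on it.
\end{proof}

Fix a node $u$ and a tolerance $\tau\in[0,1/32]$.  A point $c$ of a profile $\Phi$ has \emph{grade} $j\ge0$ if $\Phi(c)\in Y$ and some $s$--$u$ path $P$ satisfies
\begin{equation}\label{eq:grade}
w(P)\le c+\tau,\qquad \psi(\Phi(c))\le\psi(y(P))+j\gamma+2\tau.
\end{equation}
A point of grade $j$ also has every larger grade.  The profile is \emph{$\tau$-faithful at $u$} if the following conditions hold.
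\begin{itemize}
\item[(F0)] Every breakpoint $(c,\Phi(c))$ is within $\tau$, in each coordinate, of the smallest axis-parallel rectangle containing the points $(w(P),y(P))$ of all $s$--$u$ paths.
\item[(F1)] Every $s$--$u$ path satisfies $\Phi(w(P)+\tau)\ge y(P)-\tau$.
\item[(F2)] For every multiplier $\lambda$, each $\lambda$-peak contains a point of grade $\lev(\lambda)$.
\item[(F3)] Every corner has grade $L$.
\item[(F4)] Every point of a piece with slope $\lambda<S$ has grade $2L+1-\lev(\lambda)$.
\end{itemize}
Faithfulness is preserved when $\tau$ increases.  By (F0), all breakpoints lie in $[-2V,2V]$, and from the first breakpoint onward we have $\Phi(c)\in Y$ and $1/2\le|\Phi(c)|\le2V$.

The levels enter (F2) and (F4) with opposite signs.  Compression may therefore create a peak near an old peak with a \emph{coarser} multiplier.  It may create a piece near an old corner or near an old piece with a \emph{finer} slope.  We first check that the dynamic-programming recursion itself costs nothing.

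\begin{lemma}[Transition]\label{lem:transition}
Let $u\ne s$, and suppose that $\Phi_{u'}$ is $\tau$-faithful at every predecessor $u'$ of $u$.  Then
\begin{equation}\label{eq:bellman}
\Phi(c):=\max_{e=(u',u)}\{\Phi_{u'}(c-w_e)+v_e\}
\end{equation}
is a profile and is $\tau$-faithful at $u$.
\end{lemma}
\begin{proof}
A maximum of translated profiles is a profile, and (F1) is immediate.  By \eqref{eq:shift}, appending $e$ to a path preserves the grade of the translated point.

Every point is a contact point between $\Phi$ and one of the translated profiles.  Lemma~\ref{lem:contact} therefore gives (F2) and (F3).  It also gives (F0) for the first and last breakpoints, and all other breakpoints lie between these two in both coordinates.  Finally, each piece of $\Phi$ is a finite union of nondegenerate closed intervals on which $\Phi$ coincides with a translated piece of the same slope.  This gives (F4).
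\end{proof}

\subsection{Window compression}\label{sec:compression}

Let $\Phi$ be $\tau$-faithful and have only grid slopes.  Fix a list of $O(\gamma^{-1}\log(2V))$ heights, each with $O(L)$ bits, that spans $\{y\in Y:1/2\le|y|\le2V\}$ and in which consecutive heights differ by at most $\gamma$ under $\psi$.  Cut the interval between the first and last breakpoints of $\Phi$ at the first points where $\Phi$ reaches these heights.  The resulting closed intervals are the \emph{windows}.  Across each of them, $\psi\circ\Phi$ increases by at most $\gamma$.

We construct a profile $\tPhi\ge\Phi$ that agrees with $\Phi$ at all window endpoints and outside the windows.  In a window $[c^-,c^+]$, let $q$ be the first corner in $(c^-,c^+)$, or put $q:=c^+$ if there is none.

\paragraph{Before the first corner.}
The function $\Phi$ is convex on $[c^-,q]$.  Set aside its pieces of slope $0$ or $S$, and call the remainder the \emph{chain}.  Pieces that have been set aside are final.

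At the start of round $j=0,1,\ldots$, the chain is an unmodified portion of $\Phi$.  Its slopes lie in an open interval $(\alpha,\beta)$ whose endpoints are consecutive multiples of $S2^{-j}$; initially this interval is $(0,S)$.  Stop if the chain has at most one piece.  This happens by round $L-1$, when $(\alpha,\beta)$ contains only one grid slope.  Otherwise put $\mu:=(\alpha+\beta)/2$.
\begin{itemize}
\item[(a)] If the first slope of the chain is at least $\mu$, set aside the piece of slope $\mu$, if present.  Continue with the rest and the interval $(\mu,\beta)$.
\item[(b)] Otherwise let $[\alpha',\beta']$ be a half of $[\alpha,\beta]$ containing the slope of the chord between the two ends of the chain.  Take the maximum of the chain, the line of slope $\alpha'$ through its left end, and the line of slope $\beta'$ through its right end.  Set aside the resulting pieces of slopes $\alpha'$ and $\beta'$.  Continue with the rest and the interval $(\alpha',\beta')$.
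\end{itemize}
In (b), both lines lie on or below the chord, so the ends do not move.  The maximum is convex with slopes in $[\alpha',\beta']$, and its portion with slopes in $(\alpha',\beta')$ is unmodified.  Since the slope intervals are nested, the final function is convex on $[c^-,q]$.  It has at most $2L+1$ pieces.

\paragraph{After the first corner.}
If $q<c^+$, let $\hPhi$ be the least concave majorant of $\Phi$ on $[q,c^+]$.  Denote its first and last slopes by $\lambda^+\ge\lambda^-$.  If $(\lambda^-,\lambda^+)$ contains no multiplier, use $\tPhi:=\hPhi$ on this interval.

Otherwise let $\lambda_1$ be the largest multiplier in $(\lambda^-,\lambda^+)$.  For as long as possible, let $\lambda_{i+1}$ be the largest multiplier in $(\lambda^-,\lambda_i)$ of lower level than $\lambda_i$.  This produces $\lambda_1>\cdots>\lambda_k$ with $k\le L-1$; put $\lambda_{k+1}:=\lambda^-$.  Between two multipliers of equal level lies one of lower level.  Consequently, for $i\le k$,
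\begin{equation}\label{eq:finer}
\lev(\lambda)>\lev(\lambda_i)\qquad\text{for every multiplier }\lambda\in(\lambda_{i+1},\lambda_i).
\end{equation}
Let $T_i$ be the supporting line of $\hPhi$ with slope $\lambda_i$, and let $q'$ be the first point where $T_1$ touches $\hPhi$.  Use $\tPhi:=\hPhi$ on $[q,q']$ and $\tPhi:=\min_{i\le k+1}T_i$ on $[q',c^+]$.  This is a concave majorant of $\Phi$ with the same values at $q$ and $c^+$, because $T_{k+1}$ contains the last piece of $\hPhi$.

\begin{lemma}[Compression without accumulated error]\label{lem:compression}
The profile $\tPhi$ is $\tau$-faithful, with the same $\tau$ as $\Phi$.
\end{lemma}
\begin{proof}
All new slopes lie in $[0,S]$, and all changes occur between the first and last breakpoints of $\Phi$.  Together with $\tPhi\ge\Phi$, this gives (F0) and (F1).  For the other conditions we use the following rule for points $c'\le c$ of one window:
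\begin{equation}\label{eq:step}
c'\text{ has grade }j\text{ in }\Phi\quad\Longrightarrow\quad c\text{ has grade }j+1\text{ in }\tPhi.
\end{equation}
The same path certifies both statements, since $c\ge c'$ and $\psi(\tPhi(c))\le\psi(\Phi(c^+))\le\psi(\Phi(c'))+\gamma$.

\emph{Condition (F4).}  Unmodified portions keep their slopes and grades.  Suppose that case (b) is applied in round $j\le L-2$.  The first slope of the chain lies in $(\alpha,\mu)$ and thus has level at least $j+2$.  By (F4) for $\Phi$, the left end of the chain has grade $2L-1-j$.  By \eqref{eq:step}, all points of the new pieces have grade $2L-j$.  This suffices because their slopes have level at most $j+1$.

If $q<c^+$, then $q$ has grade $L$ by (F3).  Hence all points of $[q,c^+]$ have grade $L+1$ in $\tPhi$, which suffices for every slope.

\emph{Condition (F3).}  By Lemma~\ref{lem:contact}, only corners of $\tPhi$ that are not contact points need attention.  There is no corner in $(c^-,q)$.  The window endpoints, the point $q$, and all vertices of $\hPhi$, including $q'$, are contact points.  Any remaining corner therefore lies in $(q',c^+)$ for some window.

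For $i\le k$, the line $T_i$ lies on or above $\Phi$ on $[q,c^+]$ and touches it.  Since $\lambda^-<\lambda_i<\lambda^+$, it touches only at interior points.  Each component of the touching set is thus a $\lambda_i$-peak of $\Phi$.  By (F2), there is a touching point $c_i\ge q'$ of grade $\lev(\lambda_i)$.  Put $c_{k+1}:=c^+$.

Let $z_i$ be the abscissa at which $T_i$ and $T_{i+1}$ cross, with $z_0:=q'$ and $z_{k+1}:=c^+$.  Comparing the two lines at $c_i$ and at $c_{i+1}$ gives $c_i\le z_i\le c_{i+1}$.  Hence $\tPhi=T_i$ on $[z_{i-1},z_i]$, and this interval contains the contact point $c_i$.  A corner that is not a contact point is therefore some $z_i$ with $1\le i\le k$.  Its two adjacent pieces have slopes $\lambda_i$ and $\lambda_{i+1}$ and contain $c_i$ and $c_{i+1}$, respectively.  By \eqref{eq:step}, this corner has grade $\lev(\lambda_i)+1\le L$.

\emph{Condition (F2).}  Lemma~\ref{lem:contact} covers every peak that contains a contact point.  Consider a $\lambda$-peak that contains none.  Its endpoints are corners $z_i$ of the kind just described.  The pieces adjacent to such a corner contain contact points, so the peak is a single point $z_i$, and $\lambda_{i+1}<\lambda<\lambda_i$.  This point has grade $\lev(\lambda_i)+1$, which is at most $\lev(\lambda)$ by \eqref{eq:finer}.
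\end{proof}

\subsection{Normalization and complexity}

Normalization restores grid slopes and keeps the numbers short.  For $\lambda\in[0,S]$, put $\rd(\lambda):=\lambda$ if $\lambda$ is a multiple of $2\sigma$.  Otherwise let $\rd(\lambda)$ be the odd multiple of $\sigma$ between the two neighboring multiples of $2\sigma$.  This map is nondecreasing and moves a slope by at most $\sigma$.  It preserves levels, and it preserves the sign of $\lambda-\lambda'$ for every multiple $\lambda'$ of $2\sigma$.

Let $Q'$ bound the number of breakpoints of $\tPhi$, and let $\kappa$ be the largest power of $1/2$ with $(Q'+1)S\kappa\le\xi/2$.  Round both coordinates of the first breakpoint, and the length of each bounded piece, up to multiples of $\kappa$.  Apply $\rd$ to each slope.  Reassembling the pieces continuously in their original order gives the \emph{normalized profile} $\Phi'$.

\begin{lemma}[Normalization]\label{lem:normalization}
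If $\tau+\xi\le1/32$, then $\Phi'$ is $(\tau+\xi)$-faithful.  It has only grid slopes, and it has $O(L^3/\eps)$ pieces, independently of the number of pieces of $\Phi$.
\end{lemma}
\begin{proof}
Let $\pi:\R\to\R$ be the increasing bijection that maps each bounded piece of $\tPhi$ affinely onto its rounded copy and translates the two unbounded pieces.  The bounded pieces have total length at most $4V$.  Hence, for every $c$,
\begin{equation}\label{eq:displacement}
|\pi(c)-c|\le Q'\kappa\le\xi-\kappa,\qquad
|\Phi'(\pi(c))-\tPhi(c)|\le Q'S\kappa+4V\sigma\le\xi-S\kappa.
\end{equation}
This gives (F0) and, by monotonicity, (F1) with tolerance $\tau+\xi$.  Since $\psi$ is $2$-Lipschitz on the relevant range, $\pi$ preserves the grades of all points from the first breakpoint onward, again with tolerance $\tau+\xi$.

Monotonicity of $\rd$ shows that every corner of $\Phi'$ is the image of a corner.  Preservation of signs shows that every $\lambda$-peak is the image of a $\lambda$-peak.  A piece of slope less than $S$ is a union of images of pieces with the same level and slope less than $S$.  Thus (F2)--(F4) hold.

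In each window, the convex part has at most $2L+1$ pieces, and the supporting lines contribute at most $L$.  No multiplier lies strictly between two slopes of the retained part of $\hPhi$.  These slopes decrease and round to at most three values, so this part merges into at most three pieces.  There are $O(\gamma^{-1}\log(2V))=O(L^2/\eps)$ windows, which proves the bound.
\end{proof}

\begin{algorithm}[!htbp]
\caption{Local-envelope dynamic program}\label{alg:local}
\small
\begin{algorithmic}[1]
\Require A feasible, preprocessed instance of \eqref{eq:path}; the parameters \eqref{eq:parameters}
\State Set $\Phi_0(c):=y(\varnothing)+S\min\{c,0\}$, where $\varnothing$ is the empty path
\For{$u=1,\ldots,N$}
  \State Form the maximum \eqref{eq:bellman} over the arcs entering $u$
  \State Compress every window as in Section~\ref{sec:compression}
  \State Normalize the result and store it as $\Phi_u$
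\EndFor
\State Set $c:=W+N\xi$
\State If $c$ lies only on a piece of $\Phi_t$ with slope $S$, move it to the right end of that piece
\State \Return the path that certifies the grade of $c$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Acyclic networks]\label{thm:network}
Consider \eqref{eq:path} on an acyclic network with $A$ arcs, integer data bounded by $H$ in absolute value, and values of one sign.  A deterministic algorithm either reports infeasibility or returns an $s$--$t$ path $P$ with
\[
w(P)\le W\qquad\text{and}\qquad v(P)\ge Z-\eps|Z|.
\]
It uses $O(A\eps^{-1}\log^3(2AH/\eps))$ operations on rationals with $O(\log^2(2AH/\eps))$ bits.
\end{theorem}
\begin{proof}
\emph{Guarantee.}  The profile $\Phi_0$ is $0$-faithful.  By Lemmas~\ref{lem:transition}--\ref{lem:normalization}, $\Phi_u$ is $u\xi$-faithful.  In particular, $\Phi_t$ is $\tau$-faithful for $\tau:=N\xi=\eps/32$.  For an optimal path $P^*$, condition (F1) gives $\Phi_t(W+\tau)\ge y(P^*)-\tau\ge-2V$.

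If Algorithm~\ref{alg:local} moves $c$, then it moves it to a corner, and the distance is at most $4V/S\le1/2$.  By (F3) or (F4), the final point has grade $2L+1$.  Its certifying path satisfies $w(P)\le W+2\tau+1/2<W+1$ and is feasible by integrality.  Moreover,
\[
\psi(y(P^*))\le\psi(\Phi_t(c))+2\tau\le\psi(y(P))+(2L+1)\gamma+4\tau=\psi(y(P))+\eps/4.
\]
For either sign of the values, this implies $Z-v(P)\le\eps(1+|Z|)/2$.  If $Z\ne0$, the right-hand side is at most $\eps|Z|$.  If $Z=0$, it is less than one, and integrality gives $v(P)=Z$.

\emph{Complexity.}  Every stored profile has at most $Q=O(L^3/\eps)$ pieces.  The maximum of two of them has $O(Q)$ pieces and is found by one scan.  In a convex part, the intersections in case (b) are found by scanning inward from both ends and discarding the pieces passed.  A concave majorant of sorted points and its supporting lines are also found by scans.  The remaining work is $O(L)$ per window.  Thus each node costs $O(Q)$ operations, and one bound $Q'=O(Q)$ serves at all nodes.

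The breakpoints of a stored profile have coordinates in $\kappa\mathbb Z\times\kappa\sigma\mathbb Z$ and need $O(L)$ bits.  In case (b), a new chain endpoint is an affine function of the previous one with $O(L)$-bit coefficients, so each of the at most $L$ rounds adds $O(L)$ bits.  Every other number is obtained from these by a constant number of operations.

\emph{Recovery.}  In the three lemmas, each grade assertion is deduced from one assertion about the preceding profile.  That assertion is either (F2) for a specified peak and multiplier, or (F3) or (F4) for a specified point.  Starting at $c$, follow these deductions backward and record the arc used in each application of Lemma~\ref{lem:transition}.  Repeating the computation at a visited node costs $O(Q)$ operations.  The slack in \eqref{eq:displacement} allows a point traced under (F4) to be moved by at most $\kappa$ within its piece of $\tPhi$.  We move it to a breakpoint or a multiple of $\kappa$, so bit lengths do not grow during the traceback.
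\end{proof}

A nominal MCKP is a network with $K$ arcs.  Theorem~\ref{thm:network} therefore includes an $\tO(K/\eps)$ scheme for it, and an $\tO(A/\eps)$ scheme for restricted shortest paths in acyclic networks.

\section{The threshold network and a matching lower bound}\label{sec:optimal}

\subsection{One network for the complete family}

A separate chain of groups for every threshold would need $BK$ arcs.  The chains can share most of their arcs if the term that is linear in $\theta$ is deferred to the end.  Call option $(i,j)$ \emph{exposed} at $\theta$ if $d_{ij}>\theta$.

\begin{proposition}[Threshold network]\label{prop:network}
An acyclic network with $O(m(\Gamma+1)K\log(2K))$ arcs can be built, within the same operation bound, whose source--sink paths correspond to the pairs $(x,\theta)$ such that $\theta\in\B$ and at most $\Gamma$ options of $x$ are exposed at $\theta$.  The path of $(x,\theta)$ has value $v(x)$ and weight $\Gamma\theta+w(x,\theta)$.
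\end{proposition}
\begin{proof}
Place the sorted thresholds at the leaves of a balanced binary tree.  A group is \emph{settled} at a tree node if each of its options is exposed at all or at none of the thresholds below that node.  Every group is settled at every leaf.  Assign each group to the highest nodes at which it is settled.  Each root--leaf path then meets every group exactly once.

A node at which group $i$ is not settled is a proper ancestor of a leaf $d_{ij}$.  There are at most $|J_i|\lceil\log_2B\rceil$ such nodes.  Group $i$ is assigned to the root or to children of these nodes, and hence to $O(|J_i|\log(2K))$ nodes.

Replace each tree node by a chain of layers, with one transition for each group assigned to it.  Every layer has states $k=0,\ldots,\Gamma$.  An unexposed option gives an arc from state $k$ to state $k$ with weight $w_{ij}$ and value $v_{ij}$.  For $k<\Gamma$, an exposed option gives an arc from $k$ to $k+1$ with weight $w_{ij}+d_{ij}$ and value $v_{ij}$.  Join each state of the last layer to the same state in the first layers of the two children by arcs of weight and value zero.

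The source is state $0$ in the first layer of the root.  At leaf $\theta$, join state $k$ of the last layer to the sink by an arc of weight $(\Gamma-k)\theta$ and value zero.  Since $k$ counts the exposed selected options, the total path weight is $\Gamma\theta+w(x,\theta)$.  The number of arcs is $O((\Gamma+1)(B+\sum_i|J_i|^2\log(2K)))$, and $\sum_i|J_i|^2\le mK$.
\end{proof}

\begin{theorem}[Robust approximation scheme]\label{thm:main}
For \eqref{eq:robust} with nonnegative values and integer data bounded by $H$ in absolute value, a deterministic algorithm either reports infeasibility or returns a robust-feasible selection of value at least $(1-\eps)Z$.  It uses
\[
O\!\left(\frac K\eps\,\min\left\{m(\Gamma+1),\frac1\eps\right\}\log^5\frac{2KH}{\eps}\right)
\]
operations on numbers of polylogarithmic bit length.
\end{theorem}
\begin{proof}
If $m(\Gamma+1)>1/\eps$, apply Theorem~\ref{thm:all}.  Otherwise build the network of Proposition~\ref{prop:network}.  By \eqref{eq:threshold}, every path of weight at most $W$ gives a robust-feasible selection.  Conversely, every robust-feasible selection gives such a path at the threshold specified after \eqref{eq:threshold}.  The two problems therefore have the same optimum.  The arc coefficients are at most $(n+2)H$ in absolute value, and Theorem~\ref{thm:network} completes the proof.
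\end{proof}

\subsection{Conditional optimality}

SETH asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.  We use the following direct-OR theorem of \citet{ABHS2022}.  Under SETH, for all $\alpha,\delta>0$ there is a constant $C$ such that no algorithm decides in time $O(R^{1+\alpha-\delta})$ whether at least one of $R$ given Subset Sum instances is solvable, where each instance has at most $C\log R$ numbers and a target of size $O(R^\alpha)$.

\begin{theorem}[Lower bound for one deviation]\label{thm:lower}
Assume SETH, and fix $\alpha,\delta>0$.  No algorithm computes a feasible $(1-\eps)$-approximation in time $O((n/\eps)^{1-\delta})$ for robust binary knapsack with $n$ items, $\Gamma=1$, polynomially bounded nonnegative integer data, and $\eps=1/\lceil n^\alpha\rceil$.  In particular, for no constants $c,\delta>0$ does this problem have an approximation scheme with running time $\tO(n\eps^{-1+\delta}+\eps^{-c})$.
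\end{theorem}
\begin{proof}
We may assume $\delta<\min\{\alpha,1\}$.  Take $R$ instances as in the direct-OR theorem, with positive targets $T_1,\ldots,T_R$.  Put $k:=\lceil C\log R\rceil$, $T_0:=\max_rT_r$, and $T:=kT_0$.

In instance $r$, discard the numbers above $T_r$ and pad with zeros to obtain exactly $2k$ numbers.  Then replace every number $z$ by $kz+T_0-T_r$.  The new numbers lie in $[0,T]$, and the instance is solvable if and only if some $k$ of them sum to $T$.

Put $G:=(kR+1)(T+1)$.  For each new number $z$ of instance $r$, create an item with
\[
v=kT+z,\qquad w=G+z+(R-r)(T+1),\qquad d=kr(T+1).
\]
Set $\Gamma:=1$ and $W:=kG+kR(T+1)+T$.  Since $(k+1)G=W+1$, no feasible set has more than $k$ items.  A set of fewer than $k$ items has value at most $(k-1)(k+1)T<k^2T$.  A set of exactly $k$ items, with numbers $z_1,\ldots,z_k$ from instances $r_1,\ldots,r_k$, has robust weight
\[
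kG+kR(T+1)+\sum_jz_j+(T+1)\Bigl(k\max_jr_j-\sum_jr_j\Bigr).
\]
It is feasible exactly when all $r_j$ coincide and $\sum_jz_j\le T$.  Its value is $k^2T+\sum_jz_j$.  Thus $Z\le(k^2+1)T$, with equality if and only if some instance is solvable.

We have $(k^2+1)T=O(R^\alpha\log^3R)$.  Add items with $v=w=d=0$ until $n^\alpha>(k^2+1)T$, which leaves $n=R\log^{O(1)}R$.  Then $\eps Z<1$, so a $(1-\eps)$-approximation is optimal.  The assumed algorithm would decide the batch in time
\[
\bigl(R+R^{(1+\alpha)(1-\delta)}\bigr)\log^{O(1)}R=O(R^{1+\alpha-\delta}),
\]
a contradiction.  The last claim follows by taking $\alpha=1/c$.
\end{proof}

The instances in this proof have $K=2n$ and $m(\Gamma+1)=4$.  Theorems~\ref{thm:main} and~\ref{thm:lower} therefore match for every polynomial relation between $K$ and $1/\eps$.  Through Proposition~\ref{prop:network}, the same instances show that SETH excludes time $O((A/\eps)^{1-\delta})$ in Theorem~\ref{thm:network}.

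\subsection{Scope and limitations}

The bounds match only when $m(\Gamma+1)$ is subpolynomial.  In general, the exponent of $1/\eps$ is left between one and two.  For binary instances with both a large budget and $n$ below roughly $\eps^{-2}$, enumeration with a subquadratic nominal scheme can be slightly faster than \eqref{eq:headline}.

The operation counts depend polylogarithmically on $H$, so the algorithms are not claimed to be strongly polynomial.  Rational data must first be scaled to integers.  The results cover one resource constraint and do not cover values of mixed sign.  No implementation is reported, and the logarithmic factors may be substantial at practical sizes.

\section{Conclusion}\label{sec:conclusion}

The integer problems of a robust MCKP threshold family can share their work.  For integer data and nonnegative values, hinge cancellation gives an $\tO(K/\eps^2)$ scheme for all budgets and menus.  Local Lagrangian envelopes reduce this to $\tO(K/\eps)$ when budgets and menus are bounded, and SETH then leaves no room for a polynomial improvement.  The main open question is whether $\tO(K/\eps)$ is attainable for every budget and menu size.

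\end{document}
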